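\documentclass[paper=a4,numbers=noendperiod,abstract=true]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[american]{babel}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheoremstyle{note}{0.5em}{0.5em}{}{}{\sffamily\bfseries}{}{\newline}{}
\theoremstyle{note}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand*{\IP}{\mathbb{P}}
\newcommand*{\IE}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\begin{center}
{\sffamily\bfseries\LARGE Sibuya copulas and a shrinking box\par}
\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Sibuya copulas were obtained by Hofert and Vrins from a product formula for the joint survival function of default times. In their model, the triggers are independent and uniform, and all components share a non-decreasing, right-continuous process with independent increments which is independent of the triggers. A short geometric proof of the formula is given under the same assumptions. The joint survival probability is the mean volume of a random box, and this box results from a deterministic one by independent contractions. No summation lemma, rearrangement of sums, or integration against the common process is needed. The formula is proved for all finite horizons; at infinite horizons it holds as a limit. The argument also covers component-specific processes whose vector increments are independent.
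\end{abstract}

\minisec{Keywords}
Sibuya copulas, joint survival function, default modeling, independent increments.
\minisec{MSC2020}
60E05, 60G51, 62H05.

\section{Introduction}
A \textit{Sibuya copula} is the survival copula of $d$ default times whose integrated intensities consist of an individual deterministic part and a common jump process with independent increments. The class is due to \citet{hv}. Their main result, Theorem 2.4, expresses the joint survival function as the product of its margins and an explicit dependence function. The aim of this note is to prove that theorem with as little computation as possible.

The idea is the following. All components survive their horizons precisely if the vector of triggers, a uniform point of the unit cube, falls into a certain random box. The $k$th increment of the common process shrinks $d-k+1$ edges of this box by the same factor, and so it shrinks the volume by the $(d-k+1)$th power of that factor. The factors are independent, and the product formula follows.

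Formulas of this type have appeared in several settings. \citet{ms} treat a common L\'evy subordinator, and \citet[Proposition 3.1]{mss} treat exchangeable default times driven by a stochastically continuous additive subordinator. Multi-factor versions are given by \citet[Proposition 3.3]{bms} and \citet{sml}, and more general drivers by \citet{gq}. The factorization of a random survival function into independent proportions, on which the present proof relies, is the neutrality to the right of \citet{doksum}. The closest earlier argument is the one via risk sets used in that literature, see, e.g., \citet[Section 3]{dm}. The contribution of this note is only the geometric form of the proof; none of the formulas below is claimed to be new.

Section \ref{sec.model} sets up the model and states the theorem. Section \ref{sec.comp} compares the proof with earlier ones, Section \ref{sec.gen} extends it to component-specific processes, and Section \ref{sec.concl} sums up. The proofs are collected in the Appendix.

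\section{The default model and its joint survival function}\label{sec.model}
This section fixes the assumptions and then states the result in the notation of \citet{hv}.

\subsection{The default model}\label{sec.setup}
The model has three ingredients:
\begin{enumerate}
\item deterministic, non-decreasing, right-continuous functions $M_i:[0,\infty)\to[0,\infty]$ with $M_i(0)=0$, $i\in\{1,\dots,d\}$;
\item a real-valued, non-decreasing, right-continuous process $(J_t)_{t\ge0}$ with $J_0=0$ and independent increments;
\item a vector of \textit{triggers} $\bm{U}=(U_1,\dots,U_d)$, uniform on $[0,1]^d$ and independent of $(J_t)_{t\ge0}$.
\end{enumerate}
The \textit{survival process} and the \textit{default time} of component $i$ are
\begin{align}
p_i(t):=\exp(-(M_i(t)+J_t)),\qquad\tau_i:=\inf\{t\ge0:p_i(t)\le U_i\},\label{tau}
\end{align}
with $\inf\emptyset:=\infty$. This contains the model of \citet{hv}, in which $M_i$ is the integral of an intensity and $(J_t)_{t\ge0}$ is a jump process. Neither stationarity nor stochastic continuity is assumed, so jumps at fixed dates are allowed.

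\subsection{The joint survival function}
Write $S(\bm{t}):=\IP(\tau_1>t_1,\dots,\tau_d>t_d)$ and $S_i(t):=\IP(\tau_i>t)$, and let $\psi_Y(x):=\IE[\exp(-xY)]$ for a random variable $Y\ge0$. The ordered entries of $\bm{t}$ are denoted by $t_{(1)}\le\dots\le t_{(d)}$, and $t_{(0)}:=t_0:=0$.

\begin{theorem}[Hofert and Vrins]\label{main}
In the model of Section \ref{sec.setup}, $S_i(t)=\exp(-M_i(t))\psi_{J_t}(1)$ for all $t\in[0,\infty)$ and $i\in\{1,\dots,d\}$, and
\begin{align}
S(\bm{t})=\prod_{i=1}^d\frac{\psi_{J_{t_{(i)}}-J_{t_{(i-1)}}}(d-i+1)}{\psi_{J_{t_{(i)}}}(1)}\,S_i(t_i),\qquad\bm{t}\in[0,\infty)^d.\label{S}
\end{align}
\end{theorem}
\begin{proof}
See Appendix \ref{app.main}.
\end{proof}

\begin{remark}[Infinite horizons]
\citet{hv} also admit $t_i=\infty$. This case has to be read as a limit. Indeed, if $J_\infty:=\lim_{t\uparrow\infty}J_t$ is almost surely infinite, a denominator in (\ref{S}) vanishes; and if $M_i\equiv0$ and $J\equiv0$, the marginal formula gives $1$ although $\IP(\tau_i>\infty)=0$.

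As a limit, the case follows from Theorem \ref{main}. Replace each infinite horizon by $n$ and let $n\uparrow\infty$. The left-hand sides of both formulas converge by monotonicity, so the right-hand sides converge to the same values. If the default times are almost surely finite, these values are zero and agree with the literal probabilities. By bounded convergence, the limit may be taken factor by factor in the marginal formula, and also in (\ref{S}) if $J_\infty<\infty$ almost surely.
\end{remark}

\begin{example}[Working example]
Let $J_t=HN_t$, where $H\ge0$ is constant and $(N_t)_{t\ge0}$ is a Poisson process with finite integrated rate function $\Lambda$. With $q:=e^{-H}$,
\begin{align*}
\log\psi_{J_t-J_s}(x)=-(1-q^x)(\Lambda(t)-\Lambda(s)),\qquad s\le t.
\end{align*}
In the logarithm of the product of the fractions in (\ref{S}), the coefficient of $\Lambda(t_{(i)})$ is therefore $-(1-q^{d-i+1})+(1-q^{d-i})+(1-q)=(1-q)(1-q^{d-i})$. Hence
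\begin{align*}
S(\bm{t})=\exp\biggl((1-q)\sum_{i=1}^d(1-q^{d-i})\Lambda(t_{(i)})\biggr)\prod_{i=1}^dS_i(t_i),
\end{align*}
which is Equation (9) of \citet{hv}.
\end{example}

\section{Comparison with earlier proofs}\label{sec.comp}
Any proof of (\ref{S}) has to account for the arguments $d-i+1$. Three ways of doing so are in use.

\textit{Rearranging sums.} \citet[Lemma 2.3 (1)]{hv} first prove, by shifting indices, the identity
\begin{align}
\sum_{k=1}^da_k=\sum_{k=1}^d(d-k+1)(a_{(k)}-a_{(k-1)}),\qquad a_{(0)}:=0,\label{abel}
\end{align}
for the order statistics of non-negative numbers. They then condition once for the margins and once for the joint law, and apply (\ref{abel}) to the random numbers $J_{t_k}$. For L\'evy subordinators, \citet{bms} expand each process into its increments and rearrange the resulting multiple sum.

\textit{Integrating the risk set.} One may regard $J$ as a random measure and write $\sum_iJ_{t_i}=\int_{(0,\infty)}n(s)\,dJ_s$, where $n(s):=\#\{i:t_i\ge s\}$. One then evaluates the Laplace functional of this measure at the step function $n$; compare \citet[Section 3]{dm} for the stationary case.

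\textit{Conditioning successively.} \citet{gq} use a backward recursion for conditional survival probabilities. It becomes a product when certain predictable reductions of compensators are deterministic. This method reaches well beyond independent increments, and it needs correspondingly more theory.

The proof in Appendix \ref{app.main} uses no auxiliary identity, random measure, or filtration, and it needs no separate computation of the margins. The number $d-k+1$ is the number of directions in which a box is contracted, and a single displayed equation remains. The underlying count is the same as in the earlier proofs, namely that $d-k+1$ components are exposed to the $k$th increment. Taking logarithms of the volumes recovers (\ref{abel}), now as a consequence. Since the theorem is elementary, the gain is necessarily modest, in particular over the risk-set argument: it consists of fewer steps and tools, not of a different probabilistic mechanism.

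\section{Generalization to component-specific processes}\label{sec.gen}
The edges of the box need not shrink by a common factor. The same proof therefore yields product formulas of the multi-factor type found in \citet{bms}, \citet{sml}, and \citet{gq}.

\begin{proposition}\label{prop}
In (\ref{tau}), replace $J_t$ by $J_{i,t}$. Assume that the $\mathbb{R}^d$-valued process $(J_{1,t},\dots,J_{d,t})_{t\ge0}$ starts at zero, has non-decreasing, right-continuous coordinates and independent vector increments, and is independent of $\bm{U}$. If the components are labeled such that $0\le t_1\le\dots\le t_d<\infty$, then
\begin{align*}
S(\bm{t})=\prod_{k=1}^d\exp(-M_k(t_k))\,\psi_{Y_k}(1),\qquad Y_k:=\sum_{i=k}^d(J_{i,t_k}-J_{i,t_{k-1}}).
\end{align*}
\end{proposition}
\begin{proof}
See Appendix \ref{app.prop}.
\end{proof}

\section{Conclusion}\label{sec.concl}
For independent uniform triggers and a common process with independent increments, the joint survival function behind the Sibuya copulas was identified as the mean volume of a box that undergoes $d$ independent contractions. The theorem of Hofert and Vrins then follows from the way volume scales, with the margins as the one-dimensional case. Contracting the edges by different factors gives the formula for component-specific processes with independent vector increments.

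\appendix
\section{Proofs}
\subsection{Proof of Theorem \ref{main}}\label{app.main}
\begin{proof}
Relabel the components so that $t_1\le\dots\le t_d$. Since $p_i$ is non-increasing and right-continuous, $\tau_i>t_i$ holds if and only if $U_i<p_i(t_i)$. Joint survival thus means that $\bm{U}$ lies in the box $B:=\prod_{i=1}^d[0,p_i(t_i))\subseteq[0,1]^d$. As $\bm{U}$ is uniform and independent of $B$, Fubini's Theorem gives $S(\bm{t})=\IE[\vol B]$.

Start from the deterministic box $\prod_{i=1}^d[0,e^{-M_i(t_i)})$. In step $k\in\{1,\dots,d\}$, shrink its edges $k,\dots,d$ by the factor $R_k:=\exp(-(J_{t_k}-J_{t_{k-1}}))$. The result is $B$, because edge $i$ shrinks by $R_1\cdots R_i=\exp(-J_{t_i})$ in total. Step $k$ multiplies the volume by $R_k^{d-k+1}$, and $R_1,\dots,R_d$ are independent. Hence
\begin{align}
S(\bm{t})=\prod_{k=1}^de^{-M_k(t_k)}\,\IE\bigl[R_k^{d-k+1}\bigr]=\prod_{k=1}^de^{-M_k(t_k)}\,\psi_{J_{t_k}-J_{t_{k-1}}}(d-k+1).\label{box}
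\end{align}
Applied to component $i$ alone, i.e., with $d=1$, this reads $S_i(t)=e^{-M_i(t)}\psi_{J_t}(1)$. Here $\psi_{J_t}(1)>0$ since $J_t$ is finite. Substituting $e^{-M_k(t_k)}=S_k(t_k)/\psi_{J_{t_k}}(1)$ into (\ref{box}) gives (\ref{S}).
\end{proof}

\subsection{Proof of Proposition \ref{prop}}\label{app.prop}
\begin{proof}
As in Appendix \ref{app.main}, $S(\bm{t})=\IE[\vol B]$. Start from the same deterministic box, but in step $k$ shrink each edge $i\ge k$ by its own factor $\exp(-(J_{i,t_k}-J_{i,t_{k-1}}))$. Edge $i$ shrinks by $\exp(-J_{i,t_i})$ in total, so the result is $B$. Step $k$ multiplies the volume by $\exp(-Y_k)$. These multipliers are independent, being functions of vector increments over disjoint intervals, and taking expectations gives the claim.
\end{proof}

\end{document}
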